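# WHEN IS A KNOWN ALLOCATION ALGORITHM AS GOOD AS A KNOWN PROPENSITY SCORE?

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Some trials enroll only the best matched pairs from a cohort of candidates. Enrollment is then a deterministic function of the cohort, yet it is random given a unit's own covariates. The resulting marginal propensity score identifies the average treatment effect, but it depends on the unknown covariate distribution. We ask how many auxiliary covariate vectors, $N$, are needed to exploit it in a cohort of size $n$, with bounded outcomes and no outcome model. Our upper bounds hold in every covariate space. They cover known symmetric designs that randomize only within small groups, are stable under replacement of one unit, and have marginal propensity scores bounded below. Optimal pair matching with discards is stable for every distance. If $N$ is a sufficiently large multiple of $n\log n$, a simple estimator is root-$n$ consistent and asymptotically equivalent to one that knows the propensity score. If $N=o(n\log n)$, no estimator converges uniformly at any polynomial rate under any design that discards units lacking a neighbor within distance of order $n^{-1/d}$, even in dimension $d=1$. Nevertheless, $N=\epsilon n$ suffices for uniform consistency, for every $\epsilon>0$. With $N\le n^{1-c}$, uniform consistency is impossible for optimal matching in dimension of order $\log n$. In fixed dimension, with a covariate density bounded above and below, the usual optimal matching designs permit uniform consistency with $N=0$.

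*Keywords and phrases:* Adaptive matching, algorithmic allocation, analytic continuation, caliper, dependent treatment allocation, minimax risk, positivity, propensity score.

## 1 Introduction

A pair matched trial often begins with more candidates than it can enroll. The investigators measure covariates on $n$ candidates, keep the best pairs, and randomize within those pairs (Greevy et al. (2004); Balzer et al. (2015)). Given the cohort, there is nothing random about who is kept. For an individual candidate it is still a matter of luck, because it depends on who else turned up. The same is true when a clinic gives its few treatment slots to the highest scoring of the day's patients.

van der Laan, Balzer and Petersen (2012) showed that this luck identifies the average treatment effect. The role of the propensity score is played by $\bar g(a\mid w)$, the probability that a unit with covariates $w$ receives treatment $a$, averaged over the rest of the cohort. They expressed the canonical gradient in terms of $\bar g$ and, in their Section 7, extended it to designs that discard units. They proposed computing $\bar g$ from the known algorithm and the empirical covariate distribution. Their limit theorem assumes that the contribution of this step is asymptotically linear.

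Much rests on that step. A known propensity score permits root-$n$ estimation uniformly over all bounded outcome regressions, whereas an unknown one does not even permit uniform consistency (Robins and Ritov (1997)). A known algorithm lies between these cases. The investigator knows the rule exactly, but $\bar g$ is an expectation over cohorts, and only one cohort has been seen.

We measure the gap by the number $N$ of additional covariate vectors needed to close it. Such vectors could come from a registry or from earlier cohorts, and they need no outcomes. For stable designs with $\bar g$ bounded below, there are two thresholds.

- **Rate.** With $N$ of order $n\log n$, a known algorithm is as good as a known propensity score. With $N=o(n\log n)$, the worst-case error can decay more slowly than every power of $n$.
- **Consistency.** Any fixed positive fraction $N/n$ suffices, whatever the covariate space. With $N\le n^{1-c}$, the worst-case error can stay bounded away from zero.

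Both lower bounds hold for optimal pair matching itself.

Earlier work obtains information from allocation rules in other ways. Abdulkadiroğlu et al. (2017) and Borusyak and Hull (2023) rerun a rule over lotteries or shocks whose distribution is known. Narita and Yata (2021) treat deterministic rules by assuming continuity near their decision boundaries. Bai et al. (2022) and Cytrynbaum (2026) study designs in which every sampled unit is randomized, so that the propensity score is known. The bounds of Armstrong (2022) allow very general designs, but they are local to a fixed distribution and do not detect the cost studied here.

### 1.1 Organization of article

Section 2 defines the problem and shows that optimal matching belongs to our class of designs. Section 3 gives the root-$n$ estimator, and Section 4 gives the estimator that needs only a small auxiliary sample. Section 5 contains the lower bounds. Section 6 treats optimal matching in fixed dimension without auxiliary data, and Section 7 concludes. All proofs are in the Appendix.

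### 1.2 Novel contributions of this article

We know of no earlier minimax analysis of estimation from a marginal propensity score generated by the cohort. The main technical contribution is Proposition 2. It shows that slightly perturbed copies of one sample can imitate, in expectation, any fixed number of independent samples. Its constants do not depend on the sample size, the sample space or the statistic.

Several ingredients are borrowed. Estimating an inverse probability by rerunning an algorithm is the idea of geometric resampling (Neu and Bartók (2013)). Extrapolation from a limited experiment goes back to Good and Toulmin (1956); see also Cook and Stefanski (1994) and Orlitsky et al. (2016). The analyticity of Markov semigroups that we use is due to Stein (1970). Our lower bounds combine moment matching, as in Wu and Yang (2019) and Zeng et al. (2024), with cellwise perturbations, as in Robins et al. (2009). The exchange argument for matchings is standard; see, for example, Behnezhad (2026).

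## 2 Definition of the Estimation Problem

### 2.1 Observed data

Let $(W_i,Y_i(0),Y_i(1))$, $i=1,\ldots,n$, be i.i.d., with $n\ge3$ and outcomes in $[0,1]$. The covariates have an unknown distribution $Q_W$ on an arbitrary measurable space. A known design draws $A^n\in\{0,1,*\}^n$ given $W^n=(W_1,\ldots,W_n)$, conditionally independently of the potential outcomes. The symbol $*$ means that the unit is discarded.

We observe $W^n$, $A^n$, and $Y_i=Y_i(A_i)$ for every enrolled unit. We also observe $N$ auxiliary draws from $Q_W$, independent of everything else.

Each unit may carry an independent uniform label for breaking ties. We regard the label as part of $W$, and ignore it when speaking of distances and densities.

### 2.2 Statistical model

For $a\in\{0,1\}$, write $g_i(a\mid W^n)=P(A_i=a\mid W^n)$. Given $s\ge1$ and $\eta>0$, the model $\mathcal M^n(s,\eta)$ consists of the distributions under which the design satisfies the following conditions, for both values of $a$.

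**Symmetry:** $g_i(a\mid W^n)=\gamma_a(W_i;W_{-i})$, where $\gamma_a$ is symmetric in the other $n-1$ units.

**Small groups:** $W^n$ determines a partition of the cohort into groups of size at most $s$. Given $W^n$, assignments in different groups are independent.

**Stability:** If $\tilde W^n$ is obtained by replacing $W_1$ with an independent copy, then
$$\Gamma=\sum_{i=1}^n|g_i(a\mid W^n)-g_i(a\mid\tilde W^n)|\quad\text{satisfies}\quad E\Gamma^2\le s^2.$$

**Marginal positivity:** $\bar g(a\mid w)=E\gamma_a(w;W_2,\ldots,W_n)\ge\eta$ for $Q_W$-almost every $w$.

The conditional probabilities $g_i$ may all be zero or one. Some condition such as stability is needed. A design that sends the whole cohort to one arm, chosen by the parity of the number of labels below $1/2$, has $\bar g=1/2$ but never displays both arms.

#### 2.2.1 Designs of special interest

Giving treatment to the $k$ highest scoring units at each site, and control to the rest, is stable with $s=3$. Our main examples are the following two forms of optimal matching.

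**(a) Optimal caliper matching.** Choose disjoint pairs to maximize the sum over pairs of $\kappa_n-\mathrm{distance}$, where $\kappa_n$ is the caliper.

**(b) Best $J$ pairs.** Choose exactly $J$ disjoint pairs to minimize the total distance.

In both, ties are broken by maximizing the sum of the labels of the enrolled units. Unpaired units are discarded, and a fair coin assigns treatment within each pair.

For fixed $d\ge1$ and $B\ge2$, let $\mathcal M_d$ be the model in which $W$ has a density between $1/B$ and $B$ on $[0,1]^d$, with no further restriction on the outcomes. A *caliper design with constant $\kappa$* is any design on $[0,1]^d$ that discards every unit whose Euclidean distance to all other units exceeds $\kappa n^{-1/d}$. The *standard scaling* is $\kappa_n=\kappa n^{-1/d}$ in (a), and $\rho\le2J/n\le1-\rho$ in (b), for fixed $\kappa,\rho>0$.

**Proposition 1.** *For every covariate space and every symmetric distance, designs (a) and (b) satisfy symmetry, small groups and stability with $s=3$.*

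*On $[0,1]^d$, with Euclidean distance and standard scaling, both are caliper designs for large $n$, with a constant not depending on $n$. Moreover $\mathcal M_d\subset\mathcal M^n(3,\eta)$ for large $n$, where $\eta>0$ depends only on $d$, $B$, and $\kappa$ or $\rho$.*

### 2.3 Target parameter

Let $\bar Q_0(a,w)=E(Y(a)\mid W=w)$ and $\tau(w)=\bar Q_0(1,w)-\bar Q_0(0,w)$. The target is $\psi_0=E\tau(W)$, the average effect in the population from which the candidates are drawn. The canonical gradient found by van der Laan, Balzer and Petersen (2012) is $n^{-1}\sum_iD_i^*$, where
$$D_i^*=\tau(W_i)-\psi_0+\sum_{a=0}^1(2a-1)\frac{I(A_i=a)}{\bar g(a\mid W_i)}\{Y_i-\bar Q_0(a,W_i)\}.$$
The $D_i^*$ are uncorrelated, with mean zero and variance at most $1+2/\eta$.

## 3 A root-$n$ estimator

Split the auxiliary sample into $m=\lfloor N/(n-1)\rfloor$ batches $W^{(1)},\ldots,W^{(m)}$ of size $n-1$. Insert unit $i$ into each batch, run the algorithm, and set
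$$\bar g_{n,i}(a)=\max\left\{\frac\eta2,\ \frac{g_i(a\mid W^n)+\sum_{k=1}^m\gamma_a(W_i;W^{(k)})}{m+1}\right\}.$$
It is essential to include the actual cohort in this average. Exchangeability then makes the bias exponentially small in $m$.

For a fixed working regression $\bar Q^*$ with values in $[0,1]$, possibly zero, define
$$\psi_n=\frac1n\sum_{i=1}^n\sum_{a=0}^1(2a-1)\left[\bar Q^*(a,W_i)+\frac{I(A_i=a)}{\bar g_{n,i}(a)}\{Y_i-\bar Q^*(a,W_i)\}\right].$$
Let $\psi_n^{\rm or}$ be the oracle version, which uses $\bar g(a\mid W_i)$ in place of $\bar g_{n,i}(a)$.

**Theorem 1.** *There is a universal constant $C$ such that, throughout $\mathcal M^n(s,\eta)$,*
$$E(\psi_n-\psi_n^{\rm or})^2\le C\left\{\frac{s^2}{\eta^4n(m+1)}+e^{-\eta(m+1)/4}\right\},\tag{3.1}$$
$$E\Big(\psi_n^{\rm or}-\psi_0-\frac1n\sum_iD_i^*\Big)^2\le\frac{Cs^2}{\eta^2n}\|\bar Q^*-\bar Q_0\|_\infty^2.\tag{3.2}$$
*In particular, fix $s$ and $\eta$, and let $N\ge8\eta^{-1}n\log n$. Then, uniformly over the model,*
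$$E(\psi_n-\psi_0)^2=O(1/n),\qquad E(\psi_n-\psi_n^{\rm or})^2=o(1/n).$$

No property of the outcome regression is needed for the root-$n$ rate. If $\bar Q^*$ approaches $\bar Q_0$ in supremum norm, the estimator is also asymptotically linear with the gradient of Section 2.3.

## 4 Consistency from a small auxiliary sample

When $N<n-1$, not even one new cohort can be assembled. We can only replace a small fraction of the observed cohort, which may leave almost every assignment unchanged. It turns out that such perturbations are enough.

On a finite product of probability spaces, let $T_tu$ be the conditional expectation of a function $u$ after each coordinate is independently kept with probability $e^{-t}$ and otherwise redrawn.

**Proposition 2.** *Fix an integer $p\ge2$ and numbers $t_0,\delta>0$. There are times $t_1,\ldots,t_K\in(0,t_0]$ and real coefficients $c_1,\ldots,c_K$, depending only on $(p,t_0,\delta)$, with the following property. On every finite product of probability spaces, for all measurable $u,v$ with values in $[0,1]$ and all integers $0\le j\le p$,*
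$$\left|\sum_{l=1}^Kc_l\,E\{v\,(T_{t_l}u)^j\}-(Ev)(Eu)^j\right|\le\delta.$$

The quantity $(Ev)(Eu)^j$ is what $j+1$ independent samples would estimate. The sum involves only one sample and $j$ slightly perturbed copies. We apply this to the series $1/\bar g=\sum_{j\ge0}(1-\bar g)^j$.

**Tuning.** Given $\epsilon,\delta>0$, choose $p\ge2$ with $(1-\eta)^p\le\delta/4$, and put $t_0=\epsilon/(2p)$. Take $t_l,c_l$ from Proposition 2 with accuracy $\delta/(4p)$.

**Perturbed cohorts.** Draw independent uniform variables $V_{ik}$, for $i\le n$ and $1\le k<p$. Allot a separate auxiliary unit $W'_{ik}$ to every $(i,k)$ with $V_{ik}>e^{-t_0}$. If there are too few auxiliary units, report zero. Otherwise form the cohort $W^{lk}$ by replacing $W_i$ with $W'_{ik}$ whenever $V_{ik}>e^{-t_l}$.

**Weights and estimator.** Put
$$Z_{ilk}(a)=e^{t_l}I(V_{ik}\le e^{-t_l})\{1-g_i(a\mid W^{lk})\},\qquad
\omega_i(a)=\sum_lc_l\sum_{j=0}^{p-1}\prod_{k=1}^jZ_{ilk}(a),$$
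$$\psi_n^{\rm ex}=\frac1n\sum_{i=1}^n\sum_{a=0}^1(2a-1)I(A_i=a)\,\omega_i(a)Y_i.$$

**Theorem 2.** *For all $\epsilon,\delta,\eta>0$ there is a constant $C(\epsilon,\delta,\eta)$ with the following property. For every $n$, every covariate space and every design, if $N\ge\epsilon n$, then throughout $\mathcal M^n(s,\eta)$,*
$$E(\psi_n^{\rm ex}-\psi_0)^2\le\delta^2+C(\epsilon,\delta,\eta)\frac{s^2}{n}.$$

Fix $\eta$ and let $s=o(\sqrt n)$. Letting $\delta$ decrease slowly gives uniform consistency. Letting $\epsilon$ decrease slowly as well shows that some sequence $N=o(n)$ suffices. For fixed tuning parameters, the number of runs of the algorithm does not depend on $n$.

## 5 Lower bounds

The following results apply to all estimators, including those that use full knowledge of the design.

**Theorem 3.** *Fix $d\ge1$ and $\kappa>0$, and write $\nu=1+N/n$. There are constants $c,C>0$ such that, for all large $n$ and all $\nu\le c\log n$, every caliper design with constant $\kappa$ and every estimator $\hat\psi$ satisfy*
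$$\sup_{\mathcal M_d}P\left(|\hat\psi-\psi_0|\ge\exp\left\{-\frac{C\log n}{\log(e+\nu^{-1}\log n)}\right\}\right)\ge\frac13.$$
*In particular, if $N=o(n\log n)$, the minimax error is at least $n^{-o(1)}$.*

By Proposition 1, both Theorem 1 and Theorem 3 apply to designs (a) and (b) with standard scaling. For those designs, $n\log n$ is therefore the exact order of $N$ needed for uniform root-$n$ estimation. With $N=0$, no method of estimating $\bar g$ can give a uniformly root-$n$ estimator, although the algorithm is known and marginal positivity holds. This concerns uniformity, and does not contradict limit theorems at a fixed distribution.

In higher dimension, consistency itself can fail.

**Theorem 4.** *There is a universal constant $C$ with the following property. Consider design (a) with caliper one and Euclidean distance in dimension $\lceil C\log n\rceil$. For every $c\in(0,1)$ there is a $\delta>0$ such that, for all large $n$ and all $N\le n^{1-c}$, every estimator satisfies*
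$$\sup_{\mathcal M^n(3,\,1/200)}P(|\hat\psi-\psi_0|\ge\delta)\ge\frac13.$$

The obstruction is competition. Certain units are enrolled only when their rivals are absent from the cohort. Whenever we see the outcome of such a unit, we therefore see none of its rivals, and cannot judge how lucky it was. An auxiliary sample can reveal the rivals without displacing the unit.

## 6 Matching in fixed dimension without auxiliary data

In fixed dimension, a unit occasionally has a neighbor so close that no rival can displace it. These units suffice for consistency.

Measure distance in units of $n^{-1/d}$, and let $R_{i1}<R_{i2}<\cdots$ be the distances from unit $i$ to the other units. For constants $\beta>0$ and $0<r_0<r_1$, put
$$b(r)=\beta r^{-d}I(r_0\le r\le r_1),\qquad
\omega_i=b(R_{i1})\,I(R_{i2}>3R_{i1})\prod_{k\ge2}\{1-b(R_{ik})\}.$$
Let $\psi_n^{\rm nn}$ be
$$\frac2n\sum_{i:A_i\ne*}(2A_i-1)\,\omega_iY_i,$$
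truncated to $[-1,1]$.

**Theorem 5.** *Consider design (a) or (b) on $[0,1]^d$, with $d$ fixed, Euclidean distance and standard scaling. For every $\delta>0$ there are $\beta,r_0,r_1$ such that*
$$\limsup_{n\to\infty}\ \sup_{\mathcal M_d}E(\psi_n^{\rm nn}-\psi_0)^2\le\delta^2.$$

Thus, in this setting, the population effect is uniformly consistently estimable from the trial alone. By Theorem 3, it is not estimable at any polynomial rate.

## 7 Summary

Variation in who else joins a cohort can substitute for randomization, but using it without an outcome model requires information about the covariate distribution. For stable designs with marginal positivity, an arbitrarily small fraction of an extra cohort gives uniform consistency. A logarithmic number of extra cohorts gives the performance of a known propensity score. Optimal matching shows that the logarithmic number is necessary, and that the fraction cannot be polynomially small.

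Several questions remain open. We have not located the consistency threshold between $n^{1-c}$ and $\epsilon n$, nor determined the exact rate when $N$ is proportional to $n$. The constants behind Theorems 2 and 5 can be very large, so those results establish feasibility and are not recommendations for small trials. Finally, we bound mean squared error and do not claim a normal limit under a misspecified working regression.

## A Appendix: Proof of Proposition 1

Distinct sets of units almost surely have distinct label sums. The enrolled set is therefore unique, and $g_i(a\mid W^n)=I(i\text{ is enrolled})/2$. This gives symmetry, and the groups have size at most two.

**Stability.** Let $M$ and $\tilde M$ be the chosen matchings before and after unit 1 is replaced by a new unit 0. Their symmetric difference consists of alternating paths and cycles. Only the endpoints of paths change enrollment status. Call a path *free* if it contains neither 0 nor 1. Its *imbalance* is its number of $M$-edges minus its number of $\tilde M$-edges.

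Suppose a nonempty collection of free paths can be switched while preserving feasibility. It can then be switched in either matching, with opposite effects on the objective and on the label sum. Optimality of both matchings forces both effects to vanish. This is almost surely impossible for the label sum.

Hence there is no free path in (a). In (b), no free path has imbalance zero, and no two have opposite imbalances. Units 0 and 1 can only be endpoints, so the paths containing them have total imbalance in $\{-1,0,1\}$. The imbalances of all paths sum to zero, so there is at most one free path. In either design at most four other units change status, and $\Gamma\le5/2$.

**Caliper property.** This is immediate for (a). In (b), at least $\rho n$ units are discarded. By the pigeonhole principle, two of them are within distance $C_d(\rho n)^{-1/d}$. No chosen pair is longer, since otherwise it could be replaced by these two.

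**Positivity.** Measure distance in units of $n^{-1/d}$. Fix a small $r_1$, with $r_1<\kappa$ in (a). Suppose that
$$R_{i1}\le r_1\quad\text{and}\quad R_{i2}>3R_{i1}.\tag{A.1}$$
Let $x$ be the nearest neighbor of $i$. Every other unit is farther than $2R_{i1}$ from $x$.

If $i$ is discarded, then so is $x$, for otherwise $i$ could profitably replace the partner of $x$. In (a), adding the pair $\{i,x\}$ would then improve the objective. In (b), substituting this pair would improve the objective unless all $J$ chosen pairs have length at most $r_1$.

Thus (A.1) implies that $i$ is enrolled, except in (b) on the event that the cohort contains $J$ disjoint pairs of length at most $r_1$. The number of pairs of that length among $n-1$ or $n$ units has mean at most $Cr_1^dn$ and variance $O(n)$. For small $r_1$, the exceptional event therefore has probability $O(1/n)$, also conditionally on $W_i=w$.

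Given $W_i=w$, the probability that exactly one other unit is within $r_1$, and no further unit is within $3r_1$, is bounded below uniformly in $w$ and large $n$. This event implies (A.1), which proves positivity. □

## B Appendix: Proof of Theorem 1

Fix an arm $a$ and suppress it. Write $I_i=I(A_i=a)$ and $G_i=g_i(a\mid W^n)$. We use the inequality of Efron and Stein (1981): for a function $F$ of independent variables,
$$\mathrm{Var}\,F\le\tfrac12\sum_iE(F-F^{(i)})^2,$$
where $F^{(i)}$ has the $i$th variable redrawn.

We also use a consequence of the small groups condition. Suppose each $\xi_i$ is a function of $(W_i,Y_i)$ bounded by one. Conditionally on all covariates and on any randomization by the analyst, for coefficients $z_i$ that are then fixed,
$$\mathrm{Var}\Big(\sum_iz_iI_i\xi_i\Big)\le s\sum_iz_i^2.\tag{B.1}$$

**Lemma B.1.** *Let $\phi(w,y)$, $y\in[0,1]$, be bounded in absolute value by $L(w)$ and be $L(w)$-Lipschitz in $y$.*

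*(i) If $(\phi,L)$ is independent of $W^n$ and $\sup_wEL(w)^2\le L_0^2$, then*
$$E\,\mathrm{Var}\Big(\frac1n\sum_i\phi(W_i,G_i)\,\Big|\,\phi\Big)\le Cs^2L_0^2/n.$$

*(ii) If $\phi$ is deterministic and $L\le L_0$, then*
$$\mathrm{Var}\int\phi\big(w,\gamma(w;W_2,\ldots,W_n)\big)\,dQ_W(w)\le Cs^2L_0^2/n.$$

*Proof.* Replacing $W_1$ by an independent $W_0$ changes $\sum_i\phi(W_i,G_i)$ by at most
$$L(W_0)+L(W_1)+\sum_{i\ge2}L(W_i)|G_i-\tilde G_i|.$$
Given the covariates, Minkowski's inequality bounds the $L^2$ norm of this expression by $L_0(2+\Gamma)$. Stability and the Efron–Stein inequality give (i).

For (ii), let $V$ be the integral. Put $\phi_i=\phi(W_i,G_i)$ and $U=n^{-1}\sum_i\phi_i$. Then
$$EV=EU,\qquad|EU^2-E\phi_1\phi_2|\le2L_0^2/n.$$
Also $EV^2=E\phi_1'\phi_2'$, where $\phi_i'=\phi(W_i,\gamma(W_i;W_0,W_3,\ldots,W_n))$ for $i=1,2$. By symmetry and stability, $E|\phi_i-\phi_i'|\le L_0s/(n-1)$. Hence $\mathrm{Var}\,V\le\mathrm{Var}\,U+CsL_0^2/n$, and (i) applies. □

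**Proof of (3.1).** Let $S(w)=\sum_{k=1}^m\gamma(w;W^{(k)})$ and $e=\bar Q_0-\bar Q^*$, and put
$$h(w,y)=\frac1{\max\{\eta/2,\,(y+S(w))/(m+1)\}}-\frac1{\bar g(w)}.$$
The contribution of this arm to $\psi_n-\psi_n^{\rm or}$ is, up to sign,
$$D=\frac1n\sum_iI_i\{Y_i-\bar Q^*(W_i)\}h(W_i,G_i).$$

Given $W_i=w$, the variables $G_i,\gamma(w;W^{(1)}),\ldots,\gamma(w;W^{(m)})$ are i.i.d. in $[0,1]$ with mean $\bar g(w)\ge\eta$. Let $\hat g$ be their average. Exchangeability gives
$$E\{G_ih(w,G_i)\mid W_i=w\}=E\frac{\hat g}{\max(\eta/2,\hat g)}-1.$$
The absolute value is at most $P(\hat g<\eta/2)\le e^{-\eta(m+1)/8}$, by Chernoff's bound. The same bound therefore holds for $|ED|$.

The map $x\mapsto1/\max(\eta/2,x)$ is $4\eta^{-2}$-Lipschitz. Consequently $|h(w,y)|\le L(w)/2$, where
$$L(w)=\frac{8\{1+|S(w)-m\bar g(w)|\}}{\eta^2(m+1)},\qquad EL(w)^2\le\frac C{\eta^4(m+1)}.$$
We split $\mathrm{Var}\,D$ into three parts.

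First, by (B.1), the expected conditional variance given all covariates is at most $Cs/\{\eta^4n(m+1)\}$.

Second, the conditional mean given all covariates is $n^{-1}\sum_i\phi(W_i,G_i)$, with $\phi(w,y)=y\,e(w)h(w,y)$. This function satisfies Lemma B.1(i) with the above $L$. Its expected variance given the auxiliary sample is at most $Cs^2/\{\eta^4n(m+1)\}$.

Third, the conditional mean given the auxiliary sample has the form $\int\Theta(w,S(w))\,dQ_W(w)$. Here $\Theta$ is deterministic and is Lipschitz in its second argument with constant $L_0=4/\{\eta^2(m+1)\}$. Fix all batches except the $k$th, and let $S_{-k}$ omit that batch. Apply Lemma B.1(ii) to
$$\phi(w,y)=\Theta(w,S_{-k}(w)+y)-\Theta(w,S_{-k}(w)).$$
The Efron–Stein inequality over the $m$ batches then bounds this part by $Cms^2L_0^2/n$.

Adding the three parts and the squared bias, for both arms, proves (3.1).

**Proof of (3.2).** The contribution of one arm is, up to sign,
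$$\frac1n\sum_i\left\{\frac{I_i}{\bar g(W_i)}-1\right\}e(W_i).$$
It has mean zero. Apply (B.1), and then Lemma B.1(i) with $\phi(w,y)=\{y/\bar g(w)-1\}e(w)$ and $L=\|e\|_\infty/\eta$.

The last assertion of the theorem follows because $m+1\ge N/n\ge8\eta^{-1}\log n$. □

## C Appendix: Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Let $H_k$ be the orthogonal projection onto the Hoeffding component of order $k$. Then $T_t=\sum_ke^{-kt}H_k$. This is a finite sum, so it defines $T_z$ for every complex $z$. The operator $T_z$ is an $L^2$ contraction for $\operatorname{Re}z\ge0$, and an $L^\infty$ contraction for real $z\ge0$.

We use the following case of the interpolation theorem of Stein (1956). Let $S_\zeta$ be a bounded analytic family of operators on the strip $0\le\operatorname{Re}\zeta\le1$, continuous up to its boundary. If it consists of $L^\infty$ contractions on $\operatorname{Re}\zeta=0$ and $L^2$ contractions on $\operatorname{Re}\zeta=1$, then $S_{2/p}$ is an $L^p$ contraction.

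Take $S_\zeta=T_{t\exp(i\alpha\zeta)}$, with $t>0$ and $|\alpha|\le\pi/2$. This shows that $\|T_zu\|_p\le1$ whenever $|\arg z|\le\pi/p$. Hence
$$F(z)=E\{v\,(T_zu)^j\}$$
is analytic and bounded by one on that sector.

For real $t\ge0$ we have $\|T_tu-Eu\|_2\le e^{-t}$, and so
$$|F(t)-(Ev)(Eu)^j|\le pe^{-t}.$$
Choose $t^*>t_0$ with $pe^{-t^*}\le\delta/2$.

The map
$$t(\zeta)=t_0\left(\frac{1+\zeta}{1-\zeta}\right)^{2/p}$$
takes the unit disc into the sector, and takes $(-1,0]$ into $(0,t_0]$. Let $x\in(0,1)$ satisfy $t(x)=t^*$, and put $r=(1-x)/4$. Choose distinct nodes $\zeta_1,\ldots,\zeta_K\in[-r,0]$. Let $c_l$ be their Lagrange interpolation coefficients for evaluation at $x$, and set $t_l=t(\zeta_l)$.

For $x<R<1$ with $R>r$, Hermite's remainder formula gives
$$F(t^*)-\sum_lc_lF(t_l)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{F(t(\zeta))}{\zeta-x}\prod_{l=1}^K\frac{x-\zeta_l}{\zeta-\zeta_l}\,d\zeta.$$
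Letting $R\uparrow1$, the absolute value is at most
$$\frac1{1-x}\left(\frac{x+r}{1-r}\right)^K.$$
Since $x+r<1-r$, this is at most $\delta/2$ for a large enough $K$. None of these choices depends on the product space or on $u,v,j$. □

**Proof of Theorem 2.** The number of auxiliary units requested is binomial with mean at most $npt_0=\epsilon n/2$. It exceeds $N$ with probability at most $e^{-\epsilon n/6}$. On that event the error is at most one. It therefore suffices to analyze the estimator with an unlimited supply of independent $W'_{ik}$.

Fix an arm. Given $W_i=w$, put $v=\gamma(w;\cdot)$ and $u=1-v$. Conditionally on $W^n$, the variables $Z_{ilk}$ are independent across $k$ and independent of $(A_i,Y_i)$. Their common conditional mean is $(T_{t_l}u)(W_{-i})$. Therefore
$$E(I_i\omega_i\mid W_i=w)=\sum_{j=0}^{p-1}\sum_lc_lE\{v(T_{t_l}u)^j\}.$$
By Proposition 2, this is within $\delta/4$ of
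$$\sum_{j=0}^{p-1}\bar g(w)\{1-\bar g(w)\}^j=1-\{1-\bar g(w)\}^p,$$
which is itself within $\delta/4$ of one. Since
$$E(I_i\omega_iY_i\mid W_i)=\bar Q_0(W_i)\,E(I_i\omega_i\mid W_i),$$
the bias is at most $\delta/2$ per arm.

In the rest of the proof, $C$ depends only on $(\epsilon,\delta,\eta)$. We have $|\omega_i|\le C$. By (B.1), the conditional variance given all covariates and all $V_{ik}$ is at most $Cs/n$.

The corresponding conditional mean is $n^{-1}\sum_iG_i\bar Q_0(W_i)\omega_i$. It is a function of the $n$ independent blocks $(W_i,(V_{ik},W'_{ik})_{k<p})$. Redrawing the first block changes $\sum_iG_i\bar Q_0(W_i)\omega_i$ by at most
$$C\Big(1+\Gamma+\sum_{l,k}\Gamma^{lk}\Big),$$
where $\Gamma^{lk}$ is the total change in assignment probabilities in the cohort $W^{lk}$. That cohort is itself an i.i.d. sample from $Q_W$, and its first unit has been independently redrawn. Thus $E(\Gamma^{lk})^2\le s^2$. The Efron–Stein inequality bounds the remaining variance by $Cs^2/n$. □

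## D Appendix: Proof of Theorem 3

Both lower bounds use the following construction. Let $\sigma$ be a finitely supported signed measure such that $|\sigma|$ is a probability measure. Draw $\lambda$ from $|\sigma|$. Under the prior $+$, set $\theta=I(\sigma\{\lambda\}>0)$. Under the prior $-$, set $\theta=I(\sigma\{\lambda\}<0)$. The law of $\lambda$ is the same under both priors, and for every function $f$,
$$E^+\{f(\lambda)\theta\}-E^-\{f(\lambda)\theta\}=\int f\,d\sigma.\tag{D.1}$$
Replacing $\theta$ by $1-\theta$ reverses the sign.

We also use the usual testing argument. Suppose two mixtures of data distributions are at total variation distance $o(1)$. Suppose that under each prior, with probability $1-o(1)$, $\psi_0$ lies within $\Delta/4$ of a constant, and that the two constants are at least $\Delta$ apart. Then every estimator has error at least $\Delta/4$, at some distribution in the supports, with probability at least $1/2-o(1)$. Otherwise, comparing the estimator with the midpoint would distinguish the mixtures.

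**The priors.** Divide $[0,1]^d$ into $q^d$ congruent cubes, called blocks, where $q=\lfloor n^{1/d}/(9\kappa)\rfloor$. Split each block into a left and a right half. Place a cube of side $1/(4q)$, called the core, at the center of the left half. Its distance from the complement of that half exceeds $\kappa n^{-1/d}$.

For an integer $K$, put $\lambda_j=1/2+j/K$ and
$$\sigma=\frac1Z\sum_{j=0}^K(-1)^j\binom Kj\lambda_j^{-2}\,\delta_{\lambda_j},\qquad Z=\sum_{j=0}^K\binom Kj\lambda_j^{-2}\le4\cdot2^K.$$
Draw $(\lambda,\theta)$ independently for each block. Let the covariate density be $\lambda$ on the left half and $2-\lambda$ on the right half. Set $Y(1)=\theta$ on the core, and let all other potential outcomes be zero. Every resulting distribution belongs to $\mathcal M_d$.

**Separation.** The target is $4^{-d}$ times the average of $\lambda\theta$ over the blocks. Its standard deviation under either prior is $O(n^{-1/2})$. The finite difference formula for $1/\lambda$ gives
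$$\int\lambda\,d\sigma=\frac{K!\,K^{-K}}{Z\prod_{j=0}^K\lambda_j}\ge\frac{(3e)^{-K}}6.$$
By (D.1), the two prior means of $\psi_0$ differ by at least $\Delta=4^{-d}(3e)^{-K}/6$.

**Indistinguishability.** Reveal all covariates. In addition, reveal the $\theta$ of a block whenever its left half contains at least two units of the actual cohort. A unit in the core can be enrolled only in this case. The observed data can therefore be simulated from the revealed data and the known design.

Let $u$ and $v$ count all units, actual and auxiliary, in the two halves of a block. The mixture likelihood factorizes over blocks, and the covariates of this block contribute $\lambda^u(2-\lambda)^v$. If $\theta$ is not revealed, the block's factor is the same under both priors. If it is revealed, then $u\ge2$, and by (D.1) the factors differ by
$$\pm\int\lambda^u(2-\lambda)^v\,d\sigma.$$
This is a multiple of the $K$th finite difference of the polynomial $\lambda^{u-2}(2-\lambda)^v$. It vanishes when $u+v\le K+1$. The two mixtures therefore agree on the event that no block contains more than $K+1$ units.

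Under every distribution in the supports, a block count is binomial with mean at most $C_0\nu$. The complementary event thus has probability at most $q^d(eC_0\nu/K)^K$. Put
$$x=\frac{\log n}{\nu},\qquad K=\left\lceil\frac{C_1\log n}{\log(e+x)}\right\rceil.$$
For a large constant $C_1$ and all $x\ge1$, we have $K/(eC_0\nu)\ge\sqrt{e+x}$. The probability is then at most $q^dn^{-C_1/2}=o(1)$.

Finally, take $c$ so small that $\nu\le c\log n$ implies $\Delta\ge n^{-1/3}$ for large $n$. The prior standard deviations are then $o(\Delta)$, and the testing argument proves the theorem. □

## E Appendix: Proof of Theorem 4

**Geometry.** In dimension $\lceil C\log n\rceil$ there are $2n^5$ unit vectors with pairwise inner products at most $1/10$. This follows by choosing normalized random sign vectors and applying Hoeffding's inequality.

Place $q=\lfloor n/4\rfloor$ points, called hubs, ten units apart on a line. Around each hub, use half of the vectors to place $n^5$ inner leaves at radius $0.8$. Use the other half to place $n^5$ outer leaves at radius $0.9$. A hub and its leaves form a block. Distinct leaves are more than one unit apart. Add one further point, far from all blocks.

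Pairing two units at the same hub earns one. Pairing a hub unit with an inner leaf unit earns $0.2$, and pairing it with an outer leaf unit earns $0.1$.

Suppose that in some block no leaf location occurs twice in the actual cohort, and that an inner leaf unit is present. Then no outer leaf unit is enrolled. Indeed, suppose one is paired with a hub unit. If the inner leaf unit is unmatched, it can profitably take the outer unit's place. If it is matched, pairing the two hub units with each other is better.

**The priors.** Let $\epsilon=N/n\le n^{-c}$, $K=\lceil5/c\rceil$ and $\lambda_j=j/K$. Take $\sigma$, normalized as in Appendix D, proportional to
$$\sum_{j=0}^K(-1)^{K-j}\binom Kj e^{(1+\epsilon)\lambda_j}\,\delta_{\lambda_j}.$$
The binomial theorem and finite differencing give
$$\int d\sigma=\tanh^K\frac{1+\epsilon}{2K},\qquad
\int e^{-(1+\epsilon)\lambda}\lambda^k\,d\sigma=0\quad(0\le k<K).\tag{E.1}$$

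Draw $(\lambda,\theta)$ independently for each block, and define a measure $\mu$ as follows. The hub has mass one. The outer leaves have total mass one and the inner leaves have total mass $\lambda$, each spread uniformly. The distant point has mass $n-q(2+E\lambda)$.

The total mass $|\mu|$ has mean $n$ and lies in $[3n/4,5n/4]$. Let $Q_W=\mu/|\mu|$. Set $Y(1)=\theta$ on the outer leaves, and let all other potential outcomes be zero. Thus $\psi_0=\sum\theta/|\mu|$, with the sum taken over blocks.

These distributions satisfy marginal positivity. A unit in a block is enrolled if the only other unit in that block is at the hub. This has probability at least
$$(n-1)\,\frac{0.8}{n}\left(1-\frac4n\right)^{n-2},$$
which exceeds $1/100$ for large $n$. A unit at the distant point is enrolled whenever the total count there is even, which has probability tending to $1/2$. By Proposition 1, all the distributions belong to $\mathcal M^n(3,1/200)$ for large $n$.

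**Indistinguishability.** First let the actual and auxiliary covariates be independent Poisson processes with intensities $\mu$ and $\epsilon\mu$. Reveal all covariates. Reveal the $\theta$ of a block if its actual cohort contains no inner leaf, or contains a repeated leaf location. By the geometric argument above, the observed data can be simulated from the revealed data.

When $\theta$ is not revealed, the two mixtures for the block agree. When there is no actual inner leaf and there are $k$ auxiliary ones, the likelihood depends on $\lambda$ only through $e^{-(1+\epsilon)\lambda}\lambda^k$. By (D.1) and (E.1), the mixtures then agree if $k<K$.

The remaining cases have probability at most $\epsilon^K+n^{-5}\le2n^{-5}$ per block. Over all blocks, the total variation distance is therefore $O(n^{-4})$.

**Fixed sample sizes.** Condition on the event $\mathcal E$ that the two Poisson samples have sizes exactly $n$ and $N$. Its probability is the same under both priors.

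By Chebyshev's inequality, $|\mu|$ is within $\sqrt n$ of $n$ with probability at least $1/2$. In that case Stirling's formula shows that each required count has probability at least a constant times $n^{-1/2}$. Hence $P(\mathcal E)\ge c'/n$ for some $c'>0$.

After conditioning, the data are i.i.d. samples of the prescribed sizes from $Q_W$, under reweighted priors with the same supports. The total variation distance is $O(n^{-3})$.

By Hoeffding's inequality, $\sum\theta$ and $|\mu|$ are within $n^{2/3}$ of their unconditional means, except with probability $O(e^{-c''n^{1/3}})$. This probability remains $o(1)$ after conditioning on $\mathcal E$. Thus $\psi_0=E^\pm\theta/4+o_P(1)$ under the respective priors. By (D.1) and (E.1), the two centers differ by at least
$$\Delta=\frac14\tanh^K\frac1{2K}>0.$$
The testing argument of Appendix D proves the theorem with $\delta=\Delta/4$. □

## F Appendix: Proof of Theorem 5

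Take $r_1$ small enough for the argument in Appendix A. If $\omega_i\ne0$, then (A.1) holds. Outside an event determined by $W^n$ and of probability $O(1/n)$, every unit with nonzero weight is therefore enrolled. On the exceptional event, truncation bounds the error by two.

Outside that event, the untruncated estimator has conditional mean
$$U=\frac1n\sum_i\omega_i\tau(W_i)$$
given $W^n$. Its conditional variance is at most $Cn^{-2}\sum_i\omega_i^2$.

**Variance.** With the tuning constants fixed, $\omega_i$ depends only on the units within scaled distance $3r_1$ of $W_i$. It is bounded by $C^{1+N_i}$, where $N_i$ counts those units. The number of units in a ball of fixed scaled radius is binomial with bounded mean, so its exponential moments are bounded uniformly in $n$. Hence $E\omega_i^2=O(1)$.

Replacing one unit changes $nU$ by at most $C^{1+N^*}$, after enlarging $C$. Here $N^*$ counts the units within scaled distance $6r_1$ of the old or the new position. The Efron–Stein inequality gives $\mathrm{Var}\,U=O(1/n)$.

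**Bias.** Fix $W_i=w$. Let $\Lambda$ be the image of $nQ_W$ under scaled distance from $w$. For large $n$, its density on $(0,3r_1]$ lies between two positive multiples of $r^{d-1}$, with constants depending only on $d$ and $B$.

Put $u(r)=\int_{(r,\infty)}b\,d\Lambda$. Summing over the identity of the nearest neighbor gives
$$E(\omega_i\mid W_i=w)=\frac{n-1}{n}\int b(r)\left\{1-\frac{\Lambda[0,3r]+u(3r)}n\right\}^{n-2}d\Lambda(r).$$
Uniformly in $w$ and over $\mathcal M_d$, this equals
$$\int b(r)\,e^{-\Lambda[0,3r]-u(3r)}\,d\Lambda(r)+o(1).$$

For $r_0\le r\le r_1$ we have $\Lambda[0,3r]\le C'r_1^d$ and $0\le u(r)-u(3r)\le C'\beta$, where $C'$ depends only on $d$ and $B$. The last integral is therefore within a factor $\exp\{\pm C'(r_1^d+\beta)\}$ of
$$\int b(r)e^{-u(r)}\,d\Lambda(r)=1-e^{-u(r_0)}.$$
Moreover $u(r_0)\ge c'\beta\log(r_1/r_0)$, for some $c'>0$ depending only on $d$ and $B$.

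Choose $r_1$ and $\beta$ small, and then choose $r_0$ small. This gives $|E(\omega_i\mid W_i=w)-1|\le\delta$ uniformly for large $n$. Since $|\tau|\le1$, we obtain $|EU-\psi_0|\le\delta$. Together with the variance bounds, this proves the theorem. □
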